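# Stability of Graph Scattering Transforms to Random Changes of Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering transforms are known to be stable under certain small relative changes of the edge weights. The loss of an edge is not such a change. In a large sparse network, any fixed rate of link failures isolates some nodes, so the damaged graph is far from the original in the relative sense. The available bounds for this case degrade with the size of the graph or with the coarsest wavelet scale.

We prove that on every connected graph, independent edge failures of probability $p$ change the scattering transform by $O(\sqrt{pR\log R})$ in root mean square, where $R$ bounds the effective resistances. The implied constant is linear in the depth and logarithmic in the number of scales. It does not involve the number of nodes, the degrees or the spectral gap. The rate is optimal up to logarithmic factors, and edge insertions are also allowed. The proof rests on a new theorem on rerouting electrical currents around failed edges. That theorem also shows that high-density percolation on any uniformly transient graph has a transient cluster.

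## 1 Introduction

A scattering transform alternates a fixed bank of wavelets with a pointwise modulus. Mallat [1] proved that it is stable to deformations, with an estimate that remains informative when the wavelets span many octaves. This feature distinguishes his theorem from a mere continuity statement.

For network data, Gama, Bruna and Ribeiro [2] sought a counterpart whose constant does not depend on the size or the spectrum of the graph. Their motivation was networks that are estimated from data or that vary in time. Their theorem covers changes of the weights that are close to a uniform dilation. They point out that adding or dropping edges violates their structural hypothesis. Yet their last experiment drops the edges of a social network independently at random, and the representation remains useful. It is natural to ask which networks have this property, and at which scales.

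The difficulty lies at the coarse scales. To reach the lowest graph frequency, a bank of $J$ dyadic wavelets needs $2^J$ to be comparable to the inverse spectral gap. A diffusion run for that long meets many failed edges, and direct perturbation bounds pay a power of $2^J$. On a long path this loss is real, since a few failures stop all long-range transport. On other graphs the diffusion can go around the failures, but the detours contain failures of their own.

Our main contribution is to show that effective resistance controls this process on every graph. For an unweighted graph whose effective resistances are at most $R\ge2$, a scattering transform $\Phi$ with $L$ layers satisfies

$$
\Big(\mathbb E\,\|\Phi(\hat S,x)-\Phi(S,x)\|^2\Big)^{1/2}\le C\,L\,(C_h+\log 2J)\,\sqrt{pR\log R}\;\|x\|. \tag{1}
$$

Here $S$ and $\hat S$ are the Laplacians before and after the failures, and $C_h$ measures the smoothness of the wavelets. Throughout, $C$ denotes an absolute constant that may change from line to line. The parameter $R$ stays bounded on expanders, on grids of dimension at least three, and on graphs made of a bounded number of such communities, even if these are joined by single edges. In the last two cases the spectral gap tends to zero.

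Section 2 reviews earlier work and Section 3 fixes the architecture. Section 4 gives the perturbation model, the rerouting theorem (Prop. 1), its consequences for diffusions and wavelets (Props. 2 and 3), and the stability theorem (Theorem 1). Section 5 gives a nearly matching lower bound and the application to percolation. Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Deterministic stability bounds for graph scattering appear in [2–5]. They require the two graphs to be close in a matrix norm or in their spectral decompositions. The bound of [6] allows general relative perturbations at the price of a factor $\sqrt N$, where $N$ is the number of nodes, and recent work still relies on it [7]. Edge edits are treated in [8], with constants that depend on the Lipschitz behavior of the filter.

The closest result is due to Gao, Isufi and Ribeiro [9], who study independent edge failures in graph neural networks. Their mean-square bound is first order in $p$, with a coefficient proportional to $N$. Spectral sparsification [10] gives relative approximations after random deletions, and its effect on polynomial filters is studied in [11]. That route needs edge resistances of order $1/\log N$ or less, which excludes large bounded-degree graphs.

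In probability, Duminil-Copin, Goswami, Raoufi, Severo and Yadin [12] derived connectivity after failures from random walk estimates. Easo, Severo and Tassion [13] proved that every uniformly transient graph percolates at high density. We use two ideas from [13], identified in Appendix A. Connectivity does not suffice here, because the surviving graph must also conduct almost as well as the original. Transience of percolation clusters is known for $\mathbb Z^d$ with $d\ge3$ [14], for nonamenable Cayley graphs [15], for transient wedges under a mild condition [16], and at high density for transient transitive graphs [17]. We know of no earlier result of this kind that assumes only a resistance bound.

Our expansion over sets of failed edges is related to the cluster expansion of Duerinckx and Gloria [18] for uniformly elliptic media. Deleting edges destroys ellipticity. We replace it by a determinant potential, in the spirit of barrier arguments such as [19].

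## 3 Graph scattering transforms

### 3.1 Network data

Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a finite connected undirected graph. Parallel edges are allowed, and the weights are scaled to lie in $(0,1]$. Orient each edge arbitrarily and write $\nabla_e v=v_{e^+}-v_{e^-}$. The Laplacian $\mathbf L$ is defined by $v^{\mathsf T}\mathbf Lv=\sum_e w_e(\nabla_ev)^2$.

Fix positive node weights $\mu_i$, and give signals the norm $\|x\|^2=\sum_i\mu_ix_i^2$. The shift operator $S=\operatorname{diag}(\mu)^{-1}\mathbf L$ is self-adjoint for this norm. Constant $\mu$ gives a multiple of the combinatorial Laplacian, and taking $\mu$ to be the degrees gives the random walk Laplacian.

We call $R\ge2$ a *resistance bound* for $\mathcal G$ if the edges of weight at least $1/R$ form a connected spanning subgraph in which all effective resistances are at most $R$. Every connected graph has a resistance bound. For an unweighted graph, any $R\ge2$ that bounds the effective resistances will do, for instance the larger of $2$ and the diameter.

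### 3.2 Graph wavelets and graph scattering transforms

We scale $\mu$ so that all shift operators to which wavelets are applied have spectrum in $[0,1]$. A wavelet bank is a function $\mathbf h=(h_1,\dots,h_J):[0,1]\to\mathbb R^J$ with Lipschitz derivative such that

$$
\mathbf h(0)=0,\qquad \|\mathbf h(\lambda)\|\le1,\qquad (\lambda+2^{-J})^{i}\,\|\mathbf h^{(i)}(\lambda)\|\le C_h\quad(i=1,2). \tag{2}
$$

The second condition normalizes the upper frame bound. The third is a version of the integral Lipschitz condition of [2] with one more derivative, in which $2^{-J}$ is the lowest frequency resolved. It holds with $C_h$ independent of $J$ for diffusion wavelets, and for dyadic dilations of a fixed cubic spline or log-warped Hann kernel.

For a path $\gamma=(j_1,\dots,j_\ell)$, define recursively

$$
x_\emptyset=x,\qquad x_{(\gamma,j)}=|h_j(S)x_\gamma|.
$$

Let $Ux=\langle x,\mathbf 1\rangle/\|\mathbf 1\|$. The graph scattering transform (GST) with $L$ layers is

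$$
\Phi(S,x)=(Ux_\gamma)_{|\gamma|\le L-1}.
$$

This is the architecture of [2], with $U$ scaled to have norm one, so that no bound below benefits from a shrinking average.

## 4 Stability to perturbations

### 4.1 Perturbation model

Let $F\subseteq\mathcal E$ contain each edge independently with probability $p$, and let $\mathbf L_{-F}$ be the Laplacian of $\mathcal G-F$. The perturbed graph is any random graph on $\mathcal V$ whose Laplacian satisfies, for some $\varepsilon\ge0$,

$$
\hat{\mathbf L}\succeq\mathbf L_{-F},\qquad \mathbb E\,\hat{\mathbf L}\preceq(1+\varepsilon)\mathbf L. \tag{3}
$$

We keep the node weights fixed and set $\hat S=\operatorname{diag}(\mu)^{-1}\hat{\mathbf L}$.

Pure failures correspond to $\hat{\mathbf L}=\mathbf L_{-F}$ and $\varepsilon=0$. The parameter $\varepsilon$ accounts for new edges, which may depend on $F$ and on each other. For example, in an unweighted graph of maximum degree $d$, joining each pair of nodes at distance two with probability $q$ gives $\varepsilon\le4dq$.

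With $C_0$ a sufficiently large absolute constant, we write

$$
\delta=C_0\,pR\log R.
$$

**Remark 1.** These perturbations are not small in the sense of [2]. On bounded-degree graphs with $p>0$ fixed and $N\to\infty$, pure failures isolate some node with probability tending to one. Suppose that, after any relabeling, $\hat{\mathbf L}=\mathbf L+E^{\mathsf T}\mathbf L+\mathbf LE$ and node $i$ is isolated. Then $\mathbf L_{ii}=2|(\mathbf LE)_{ii}|\le\sqrt8\,\mathbf L_{ii}\|E\|$. Hence $\|E\|\ge1/\sqrt8$, however small $p$ is.

### 4.2 Stability of currents and diffusions

A *circulation* is a vector $\theta\in\mathbb R^{\mathcal E}$ with no net current at any node, that is, $\sum_e\theta_e\nabla_ev=0$ for every $v$. Its energy is $\|\theta\|^2=\sum_e\theta_e^2/w_e$. The next statement is the core of the paper.

**Proposition 1 (Rerouting).** *Let $\mathcal G$ have resistance bound $R$, and assume $\delta\le1$. For every circulation $\theta$ there is a random circulation $\Theta=\Theta(F)$ that vanishes on $F$ and satisfies*

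$$
\mathbb E\,\Theta=\theta,\qquad \mathbb E\,\|\Theta-\theta\|^2\le\delta\,\|\theta\|^2 .
$$

No length scale appears in this statement. For this reason it controls the low-pass filters $K_t(S)=(I+tS)^{-1}$ uniformly in the diffusion time $t$.

**Proposition 2 (Diffusion stability).** *Let $\mathcal G$ have resistance bound $R$, and assume (3). For all node weights, all $t>0$ and all signals $x$,*

$$
\mathbb E\,\|K_t(\hat S)x-K_t(S)x\|^2\le(\delta+\varepsilon)\,\langle x,(I-K_t(S))x\rangle\le(\delta+\varepsilon)\|x\|^2 .
$$

### 4.3 Stability of graph wavelets

On each octave, a wavelet bank is a smooth function of one of the filters $K_t$. Combining the octaves gives a bound for the whole bank.

**Proposition 3 (Graph wavelet stability).** *Under (2) and the conditions of Proposition 2,*

$$
\mathbb E\sum_{j=1}^J\|h_j(\hat S)x-h_j(S)x\|^2\le C\,(C_h+\log2J)^2\,(\delta+\varepsilon)\,\|x\|^2 .
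$$

### 4.4 Stability of graph scattering transform

The same failures affect every layer. This causes no difficulty, because the comparison can be arranged so that Proposition 3 is applied only to deterministic signals.

**Theorem 1 (GST stability).** *Let $\mathcal G$ be any finite connected weighted graph with resistance bound $R$. Let the perturbation satisfy (3) and the wavelets satisfy (2). Then, for every $p\in[0,1]$, every depth $L$ and every signal $x$,*

$$
\Big(\mathbb E\,\|\Phi(\hat S,x)-\Phi(S,x)\|^2\Big)^{1/2}\le C\,(L-1)\,(C_h+\log2J)\,\sqrt{pR\log R+\varepsilon}\;\|x\| .
$$

The bound is not an expansion in $p$ and has no remainder term. The graph enters only through $R$. It is linear in the depth, whereas the bound in [2] is exponential.

**Remark 2.** The signal is arbitrary, but it is fixed before the failures are drawn. This is necessary. A signal supported on a newly isolated node lies in the kernel of $\hat S$, so all of its wavelet coefficients vanish.

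## 5 Examples

The table lists standard resistance bounds (see [20]) and the resulting value of $\delta$.

| Graph on $N$ nodes | $R$ | $\delta$ |
|---|---|---|
| Expander | $O(1)$ | $O(p)$ |
| Grid of dimension at least 3 | $O(1)$ | $O(p)$ |
| Connected union of $k$ such communities | $O(k)$ | $O(pk\log 2k)$ |
| Planar grid, or unweighted graph of diameter $O(\log N)$ | $O(\log N)$ | $O(p\log N\log\log N)$ |

The dependence on $R$ cannot be removed. Let the *dumbbell* consist of two $n$-cliques joined by a path of $\ell$ edges, with constant node weights. For $n\ge4$ it has resistance bound $R=\ell+1$.

**Proposition 4 (Lower bound).** *Suppose that $\mathbf h$ satisfies (2), and that $\|\mathbf h\|\ge a>0$ on the nonzero spectrum of the dumbbell. If $n\ge C\ell/a^2$ and $L\ge2$, there is a unit signal $x$ such that, under pure failures,*

$$
\mathbb E\,\|\Phi(\hat S,x)-\Phi(S,x)\|^2\ge\frac{a^2}{8}\min\{1,p\ell\}.
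$$

For fixed $a$ one may take $n=O(\ell)$, and then $J=O(\log R)$ scales cover the spectrum. Thus the rate $\sqrt{pR}$ in Theorem 1 is optimal up to logarithms of $R$. The case $\ell=1$ also shows that a single adversarial deletion can cause an error of constant size when $R=2$.

The rerouting theorem applies to infinite graphs as well. An infinite, connected, locally finite, unweighted graph is *uniformly transient* if the effective resistance from a node to infinity is bounded over all nodes.

**Corollary 1 (Transience).** *Suppose these resistances are at most $R_0$, and put $R=\max\{2,2R_0\}$. Delete the edges independently with probability $p\le1/(C_0R\log R)$. Then almost surely some remaining component is transient.*

This strengthens the conclusion of [13] from the existence of an infinite component to the existence of a transient one.

## 6 Conclusions

We have shown that graph scattering tolerates random changes of topology at all scales simultaneously. Up to logarithms, a failure rate of order $1/R$ is tolerated by every graph with resistance bound $R$, and no larger rate is. We do not know whether the factors $\log R$ and $\log 2J$ are necessary. The absolute constants in the proof are large and have not been optimized. We have also kept the node weights fixed, so renormalizing the shift by the degrees of the damaged graph is not covered.

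---

# Supplementary Materials

## A Proof of Proposition 1: Rerouting

Until Section A.5 we assume that all weights lie in $[1/R,1]$. Set $\kappa=250R$.

A *bond* is a minimal nonempty edge cut. A set of edges is *removable* if deleting it leaves the graph connected, or equivalently if it contains no bond. Write $\tau(\mathcal G)$ for the sum, over spanning trees, of the product of their edge weights.

We use elementary electrical network theory and the following standard facts. See [20] for the first three and [21] for the last.

- **Matrix-tree theorem.** $\tau(\mathcal G)$ is the determinant of the Laplacian with one row and the corresponding column removed.
- **Kirchhoff's formula.** The spanning forests with two trees that separate $u$ from $v$ have total weight $R_{\rm eff}(u,v)\,\tau(\mathcal G)$.
- **Harris's inequality.** Increasing events are positively correlated under a product measure.
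- **Nash-Williams–Tutte theorem.** A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. By rational approximation, if all cuts of a weighted graph have weight at least $\lambda$, then its weights dominate $\lambda/2$ times a convex combination of indicator vectors of spanning trees.

### A.1 Deleting edges and counting trees

**Lemma 1.** *If $B$ is removable, then $\tau(\mathcal G-B)\ge\kappa^{-|B|}\tau(\mathcal G)$.*

*Proof.* Let $k=|B|\ge1$, and let $W$ be the set of endpoints of $B$. Let $\mathcal H$ be the network on $W$ obtained from $\mathcal G-B$ by eliminating all other nodes (Schur complement). We first show that every cut of $\mathcal H$ has weight at least $1/(6R)$. This step adapts the intermediate-point argument of [13].

Let $W=W_0\sqcup W_1$ with both parts nonempty. Let $h$ equal $i$ on $W_i$ and be harmonic elsewhere in $\mathcal G-B$. The weight of the cut is the energy of $h$ in $\mathcal G-B$. Follow a path from $W_0$ to $W_1$ in this graph.

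If $h$ jumps by more than $1/2$ along some edge of the path, its energy is at least $1/(4R)$. Otherwise some node $z\notin W$ has $h(z)\in[1/4,3/4]$. In that case, short each $W_i$ and reduce the network to the three nodes $W_0,W_1,z$. Let $c_i$ be the conductance of the resulting edge from $z$ to $W_i$, so that $h(z)=c_1/(c_0+c_1)$.

The sum $c_0+c_1$ is the effective conductance from $z$ to $W$. It is the same in $\mathcal G$ as in $\mathcal G-B$, because the edges of $B$ have both ends in $W$. It is therefore at least $1/R$. The energy of $h$ is at least

$$
\frac{c_0c_1}{c_0+c_1}=h(z)(1-h(z))(c_0+c_1)\ge\frac3{16R}.
$$

This proves the claim about cuts.

Consequently $\mathbf L_{\mathcal H}\succeq\mathbf L_{\mathcal T}/(12R)$, where $\mathcal T$ is a convex combination of unit-weight spanning trees on $W$. Let $b$ be the $W\times B$ incidence matrix with column $e$ multiplied by $\sqrt{w_e}$. The eliminated block of the Laplacian is the same for $\mathcal G$ and $\mathcal G-B$. The matrix determinant lemma therefore gives

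$$
\frac{\tau(\mathcal G)}{\tau(\mathcal G-B)}=\det(I+b^{\mathsf T}\mathbf L_{\mathcal H}^\dagger b)\le(12R)^k\det(I+b^{\mathsf T}\mathbf L_{\mathcal T}^\dagger b)=(12R)^k\,\frac{\tau(\mathcal T+B)}{\tau(\mathcal T)}.
$$

Concavity of $\log\det$ gives $\tau(\mathcal T)\ge1$. The total weight of $\mathcal T+B$ is at most $3k$, so $\tau(\mathcal T+B)\le\prod_e(1+w_e)\le e^{3k}$, the product being over the edges of $\mathcal T+B$. Finally, $12e^3<250$. ∎

### A.2 An expansion over removable sets

Use the orthonormal coordinates $\theta_e/\sqrt{w_e}$, and let $Q$ be the matrix of the orthogonal projection onto the circulations. Its principal submatrix on $B$ is $Q_B=I-b^{\mathsf T}\mathbf L^\dagger b$, where $b$ is now the weighted incidence matrix of $B$ on $\mathcal V$. For removable $B$, Lemma 1 gives

$$
\det Q_B=\frac{\tau(\mathcal G-B)}{\tau(\mathcal G)}\ge\kappa^{-|B|}. \tag{4}
$$

In particular, any coordinates $y\in\mathbb R^B$ extend to a circulation, and the least energy of an extension is $y^{\mathsf T}Q_B^{-1}y$.

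The norm of $Q_B^{-1}$ can grow with $|B|$, and using it in an induction on $|B|$ would lose a factorial. The next lemma avoids this by charging the large directions of $Q_B^{-1}$ to a potential. Put

$$
\alpha=\frac1{\log\kappa},\qquad s=\frac1{1-\alpha}.
$$

**Lemma 2.** *There are numbers $\omega(B)\ge\kappa^{-s|B|}$, indexed by the removable sets, such that $\omega(\emptyset)=1$ and*

$$
\omega(B)\,y^{\mathsf T}Q_B^{-1}y\le(e/\alpha)^s\sum_{f\in B}\omega(B-f)\,y_f^2\qquad\text{for all }y\in\mathbb R^B. \tag{5}
$$

*Proof.* Define $\Psi(\emptyset)=1$ and

$$
\Psi(B)=\max\Big\{\det(Q_B-D)\,\exp\Big(\sum_{f\in B}d_f^\alpha\Big):\ D=\operatorname{diag}(d_f),\ \ 0\preceq D\preceq Q_B\Big\}.
$$

The maximum is attained. Taking $D=0$ shows that it is at least $\kappa^{-|B|}$.

Consider a maximizer $D$. The determinant is positive there, so $Q_B-D\succ0$. Also $d_f\le Q_{ff}\le1$, and $d_f>0$ because $d^\alpha$ has infinite derivative at zero. The maximizer is therefore interior, and differentiating in $d_f$ gives

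$$
[(Q_B-D)^{-1}]_{ff}=\alpha\,d_f^{\alpha-1}.
$$

The restriction of $D$ to $B-f$ is admissible for $\Psi(B-f)$. By Cramer's rule,

$$
\Psi(B-f)\ge\Psi(B)\,[(Q_B-D)^{-1}]_{ff}\,e^{-d_f^\alpha}\ge\frac\alpha e\,\Psi(B)\,d_f^{\alpha-1}.
$$

Set $\omega=\Psi^s$. Raising the last inequality to the power $s$ yields

$$
\frac{\omega(B)}{d_f}\le(e/\alpha)^s\,\omega(B-f).
$$

Since $Q_B^{-1}\preceq D^{-1}$, this proves (5). ∎

Fix a circulation $\theta$ and put $\theta^\emptyset=\theta$. For removable $B\ne\emptyset$, define recursively $\theta^B$ to be the circulation of least energy with

$$
\theta^B_f=-\theta_f^{B-f}\qquad\text{for every }f\in B. \tag{6}
$$

**Lemma 3.** *With $\Gamma=e^5\kappa\log\kappa$, we have for every $k$*

$$
\sum_{B\text{ removable},\ |B|=k}\|\theta^B\|^2\le\Gamma^k\|\theta\|^2 .
$$

*Proof.* Let $M_k=\sum_{|B|=k}\omega(B)\|\theta^B\|^2$, the sum being over removable sets. By (5) and (6),

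$$
M_k\le(e/\alpha)^s\sum_{|B|=k}\sum_{f\in B}\omega(B-f)\,\frac{(\theta_f^{B-f})^2}{w_f}\le(e/\alpha)^sM_{k-1},
$$

because each pair $(B-f,f)$ occurs at most once. The lower bound on $\omega$ then gives the claim with $(e\kappa/\alpha)^s$ in place of $\Gamma$. Since $e\kappa/\alpha\le\kappa^2$ and $s-1\le2\alpha$, this number is at most $\kappa^{4\alpha}\,e\kappa/\alpha=\Gamma$. ∎

### A.3 Failures that disconnect the graph

The set of failed edges is usually not removable, so we group its edges. For $A\subseteq\mathcal E$, call two edges of $A$ related if some bond of $\mathcal G$ contained in $A$ contains both. The classes of the equivalence relation that this generates are the *blocks* of $A$. For $B\subseteq A$, let $[B]_A$ be the union of the blocks of $A$ that meet $B$.

Put $p_1=1/(4\kappa)$, and let $A_1$ contain each edge independently with probability $p_1$.

**Lemma 4.** *Any two nodes $u,v$ are connected in $\mathcal G-A_1$ with probability at least $1/2$.*

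*Proof.* Let $\Pi$ be a bond of size $j$ separating $u$ from $v$, and let $g\in\Pi$. Then $\Pi-g$ is removable. The spanning trees of $\mathcal G-(\Pi-g)$ consist of $g$ together with a spanning tree on each side of $\Pi$. By Lemma 1 and $w_g\le1$, these two-tree forests have total weight at least $\kappa^{1-j}\tau(\mathcal G)$.

Different bonds give different forests. By Kirchhoff's formula there are thus at most $R\kappa^{j-1}\le\kappa^j$ such bonds. The probability that $A_1$ contains a bond separating $u$ from $v$ is at most $\sum_{j\ge1}4^{-j}<1/2$. ∎

**Lemma 5.** *Let $A$ contain each edge independently with probability $q\le2^{-30}p_1$. For every nonempty $B\subseteq\mathcal E$,*

$$
\mathbb E\big[\mathbf 1_{B\subseteq A}\,4^{|[B]_A|}\big]\le(2^{30}q)^{|B|}.
$$

*Proof.* Let $\mathcal Z$ be the family of sets $Z\supseteq B$ with $[B]_Z=Z$. Whenever $B\subseteq A$, we have $[B]_A\in\mathcal Z$.

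For $Z\in\mathcal Z$, call the endpoints of its edges *terminals*. Let $\Omega_Z$ be the event that both of the following hold:

- $Z\setminus B\subseteq A_1$;
- terminals connected in $\mathcal G-Z$ remain connected in $\mathcal G-Z-A_1$.

*The events $\Omega_Z$ are disjoint.* Assume $\Omega_Z$, and let $\Pi\subseteq A_1\cup B$ be a bond that meets $Z$. Terminals in the same component of $\mathcal G-Z$ are joined by a path avoiding $\Pi$, so they lie on the same side of $\Pi$. Assign each component of $\mathcal G-Z$ to the side of its terminals. The resulting edge cut is exactly $\Pi\cap Z$, so minimality of $\Pi$ gives $\Pi\subseteq Z$. Together with $[B]_Z=Z$, this shows that $[B]_{A_1\cup B}=Z$. Hence $A_1$ determines $Z$.

*Each event has probability at least $p_1^{|Z|-|B|}2^{-28|Z|}$.* We use the chaining argument of [13]. Fix a component $\mathcal K$ of $\mathcal G-Z$ with terminal set $W$, and write $\leftrightarrow$ for connection in $\mathcal K-A_1$. Every node $z$ of $\mathcal K$ has $\mathbb P(z\leftrightarrow W)\ge1/2$. This follows from Lemma 4 by stopping a path from $z$ at its first terminal.

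Choose a node $z_1$ of $\mathcal K$ arbitrarily. Given $z_1,\dots,z_i$, stop if every node of $\mathcal K$ is connected to this set with probability at least $1/4$. Otherwise choose a node $z_{i+1}$ for which this probability is below $1/4$, adjacent to a node for which it is at least $1/4$. By Harris's inequality,

$$
\tfrac18\le\mathbb P\big(z_{i+1}\leftrightarrow\{z_1,\dots,z_i\}\big)<\tfrac14 .
$$

With probability at least $1/4$, a given $z_i$ is connected to $W$ but to none of its predecessors. In any configuration at most $|W|$ indices have this property, since the corresponding nodes lie in distinct clusters that meet $W$. So the sequence has at most $4|W|$ terms.

All of $W$ is connected if each $z_i$ with $i>1$ is connected to a predecessor and each terminal is connected to the sequence. By Harris's inequality this has probability at least $8^{-4|W|}4^{-|W|}=2^{-14|W|}$. There are at most $2|Z|$ terminals in total. The components and the set $Z$ involve disjoint edges, so the claimed bound follows by independence.

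The two claims give $\sum_{Z\in\mathcal Z}p_1^{|Z|-|B|}2^{-28|Z|}\le1$. The expectation in the lemma is therefore at most

$$
\sum_{Z\in\mathcal Z}(4q)^{|Z|}=(2^{30}q)^{|B|}\sum_{Z\in\mathcal Z}(2^{30}q)^{|Z|-|B|}\,2^{-28|Z|}\le(2^{30}q)^{|B|}.\qquad∎
$$

### A.4 Construction of the circulation

By the choice of $C_0$ we may assume $2^{33}p\,\Gamma\le\delta\le1$. Generate $F$ in two steps. First include each edge in a set $A$ with probability $2p$. Then include each edge of $A$ in $F$ with probability $1/2$.

Condition on $A$, and let $Z_1,\dots,Z_n$ be its blocks. Choose a maximal removable subset $I_i$ of each $Z_i$. The union $I$ of the sets $I_i$ is removable, because each bond contained in $A$ lies in a single block.

A circulation that vanishes on $I_i$ vanishes on all of $Z_i$. Indeed, for $g\in Z_i\setminus I_i$, the set $I_i+g$ contains a bond through $g$, and the net current across a bond is zero.

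Define

$$
\xi_i=\begin{cases}1&\text{if }F\cap Z_i\ne\emptyset,\\ 1-2^{|Z_i|}&\text{otherwise.}\end{cases}
$$

Given $A$, these variables are independent, with mean zero and second moment $2^{|Z_i|}-1$. Set

$$
\Theta=\sum_{B\subseteq I}\theta^B\prod_{i:\,B\cap Z_i\ne\emptyset}\xi_i. \tag{7}
$$

This is a circulation with conditional mean $\theta$.

*It vanishes on $F$.* Suppose that $F$ meets $Z_i$, and let $f\in I_i$. Since $\xi_i=1$, a set $B\not\ni f$ and the set $B+f$ have the same coefficient in (7). Their contributions on the edge $f$ cancel by (6). Thus $\Theta$ vanishes on $I_i$, and hence on $Z_i$.

*Its variance is small.* Group the terms of (7) according to the collection of blocks that $B$ meets. Given $A$, different groups are orthogonal in mean square. If the blocks of a group have total size $m$, the group has at most $2^m$ terms, and its coefficient has second moment at most $2^m$. By Cauchy–Schwarz within each group,

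$$
\mathbb E\big[\|\Theta-\theta\|^2\,\big|\,A\big]\le\sum_{\emptyset\ne B\subseteq I}4^{|[B]_A|}\,\|\theta^B\|^2 .
$$

Extend the sum to all nonempty removable $B\subseteq A$. The vectors $\theta^B$ do not depend on $A$. Lemma 5 with $q=2p$, followed by Lemma 3, gives

$$
\mathbb E\,\|\Theta-\theta\|^2\le\sum_{k\ge1}(2^{31}p\,\Gamma)^k\,\|\theta\|^2\le\frac\delta2\,\|\theta\|^2. \tag{8}
$$

Replacing $\Theta$ by its conditional expectation given $F$ preserves all these properties.

### A.5 Arbitrary weights

Call an edge *light* if $w_e<1/R$, and *heavy* otherwise. For light $e$, let $c^e$ be the circulation that carries unit current along $e$ and returns it by the electrical flow through the heavy edges. Its energy on the heavy edges is at most $R$.

Let $\eta_e$ be independent Bernoulli variables of mean $\sigma_e=Rw_e$, indexed by the light edges and independent of $F$. Form $\mathcal G^\eta$ from the heavy edges and the light edges with $\eta_e=1$, giving the latter weight $1/R$. Then

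$$
\theta^\eta=\theta+\sum_{e\text{ light}}\Big(\frac{\eta_e}{\sigma_e}-1\Big)\theta_e\,c^e
$$

is a circulation on $\mathcal G^\eta$ with mean $\theta$.

Write $\|\cdot\|_\eta^2$ for the energy in $\mathcal G^\eta$. A light edge $e$ contributes $R\theta_e^2/\sigma_e=\theta_e^2/w_e$ to the expected energy of $\theta^\eta$. By independence, its correction term adds at most the same amount on the heavy edges. Hence $\mathbb E\|\theta^\eta\|_\eta^2\le2\|\theta\|^2$.

All weights of $\mathcal G^\eta$ lie in $[1/R,1]$, and its resistances are at most $R$. Apply Section A.4 to $\theta^\eta$ to obtain $\Theta^\eta(F)$, extended by zero to the missing edges. Put $\Theta=\mathbb E_\eta\Theta^\eta$. This is a circulation that vanishes on $F$ and has mean $\theta$.

The difference $Y=\Theta^\eta-\theta^\eta$ vanishes on a light edge $e$ unless $\eta_e=1$. By Cauchy–Schwarz,

$$
\frac{(\mathbb E_\eta Y_e)^2}{w_e}\le\frac{\sigma_e}{w_e}\,\mathbb E_\eta Y_e^2=R\,\mathbb E_\eta Y_e^2 .
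$$

Using Jensen's inequality on the heavy edges and then (8), we conclude that

$$
\mathbb E\,\|\Theta-\theta\|^2\le\mathbb E\,\|Y\|_\eta^2\le\delta\,\|\theta\|^2.\qquad∎
$$

## B Proof of Proposition 2: Diffusion stability

Put $m=\mu/t$ and $M=\operatorname{diag}(m)$. For a Laplacian $\mathbf L'$ on $\mathcal V$, define

$$
P(\mathbf L')=\min_v\ \big\{v^{\mathsf T}\mathbf L'v+(v-x)^{\mathsf T}M(v-x)\big\}.
$$

The minimizer for $\mathbf L$ is $u=K_t(S)x$. It satisfies $\mathbf Lu=M(x-u)$, and $P(\mathbf L)=x^{\mathsf T}M(x-u)$. We claim that

$$
\mathbb E\,P(\mathbf L_{-F})\ge(1-\delta)\,P(\mathbf L). \tag{9}
$$

We may assume $\delta\le1$ and $P(\mathbf L)>0$.

Add to $\mathcal G$ auxiliary edges of total weight $m_im_j/\sum_km_k$ between each pair of nodes $i\ne j$, split into parallel edges of weight at most one. Their Laplacian is

$$
\mathbf A=M-\frac{mm^{\mathsf T}}{\sum_km_k}\preceq M .
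$$

The enlarged graph still has resistance bound $R$. Since $m^{\mathsf T}(x-u)=\mathbf 1^{\mathsf T}\mathbf Lu=0$, we have $\mathbf A(x-u)=M(x-u)=\mathbf Lu$.

Set $\theta_e=w_e\nabla_eu$ on the original edges and $\theta_e=w_e\nabla_e(u-x)$ on the auxiliary ones. By the last identity, $\theta$ is a circulation, and

$$
\|\theta\|^2=P(\mathbf L)=-\sum_{e\text{ aux}}\theta_e\nabla_ex .
$$

Apply Proposition 1 to the enlarged graph, letting the auxiliary edges fail independently as well. The resulting $\Theta$ is a circulation that vanishes on $F$. So for every $v$,

$$
-\sum_{e\text{ aux}}\Theta_e\nabla_ex=\sum_{e\in\mathcal E\setminus F}\Theta_e\nabla_ev+\sum_{e\text{ aux}}\Theta_e\nabla_e(v-x).
$$

Take $v$ to be the minimizer for $\mathbf L_{-F}$. By Cauchy–Schwarz and $\mathbf A\preceq M$, the right side is at most $\|\Theta\|\,P(\mathbf L_{-F})^{1/2}$. Now take expectations, using $\mathbb E\Theta=\theta$ and $\mathbb E\|\Theta\|^2\le(1+\delta)\|\theta\|^2$. This gives

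$$
P(\mathbf L)^2\le(1+\delta)\,P(\mathbf L)\;\mathbb E\,P(\mathbf L_{-F}),
$$

which proves (9).

Let $\hat u=K_t(\hat S)x$. Expanding the quadratic objective for $\hat{\mathbf L}$ around its minimizer $\hat u$ gives

$$
(u-\hat u)^{\mathsf T}M(u-\hat u)\le u^{\mathsf T}\hat{\mathbf L}u+(u-x)^{\mathsf T}M(u-x)-P(\hat{\mathbf L}).
$$

By (3) and (9), the expectation of the right side is at most $(1+\varepsilon)P(\mathbf L)-(1-\delta)P(\mathbf L)$. Multiply by $t$, and note that $tP(\mathbf L)=\langle x,(I-K_t(S))x\rangle$. ∎

## C Proof of Proposition 3: Graph wavelet stability

For a random linear map $X$, define the norm

$$
\|X\|_*=\sup_{\|x\|=1}\big(\mathbb E\|Xx\|^2\big)^{1/2}.
$$

It does not increase when $X$ is multiplied by a random contraction on the left or by a deterministic contraction on the right.

Put $\beta=\sqrt{\delta+\varepsilon}$ and $s_k=2^{k-J}$. Partition $[0,1]$ into $I_0=[0,s_0]$ and $I_k=(s_{k-1},s_k]$ for $1\le k\le J$. Let $P_k$ and $\hat P_k$ be the corresponding spectral projections of $S$ and $\hat S$. With $r_k(\lambda)=s_k/(s_k+\lambda)$, Proposition 2 says that

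$$
\Delta_k=r_k(\hat S)-r_k(S)\quad\text{satisfies}\quad\|\Delta_k\|_*\le\beta .
$$

**Distant octaves.** For $X=\hat P_{\le a}P_{\ge a+2}$ we have

$$
r_a(\hat S)X-Xr_a(S)=\hat P_{\le a}\,\Delta_a\,P_{\ge a+2}.
$$

The function $r_a$ is at least $1/2$ on the bands of index at most $a$. It is at most $1/3$ on those of index at least $a+2$. Therefore $\frac12\|X\|_*\le\frac13\|X\|_*+\beta$, that is, $\|X\|_*\le6\beta$. The same argument applies to $\hat P_{\ge a+2}P_{\le a}$.

We sum these estimates by the Rademacher–Menshov decomposition. Classify the pairs $(m,k)$ with $m<k-1$ by the highest binary digit in which $m$ and $k-1$ differ. There are at most $\lceil\log_2J\rceil$ classes. Each class is a union of rectangles with disjoint row sets and disjoint column sets, and each rectangle lies in some set $\{m\le a\}\times\{k\ge a+2\}$.

By orthogonality of the projections, the sum of $\hat P_mP_k$ over one class has norm at most $6\beta$. The pairs with $k<m-1$ are treated in the same way. Hence

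$$
Y=\sum_{|m-k|\ge2}\hat P_mP_k\quad\text{satisfies}\quad\|Y\|_*\le12\beta\lceil\log_2J\rceil. \tag{10}
$$

**Neighboring octaves.** On the bands $I_m$ with $|m-k|\le1$, we have $\lambda+2^{-J}\ge s_k/4$ and $r_k\in[1/3,1]$. By (2) and the chain rule, on these bands $\mathbf h=\psi\circ r_k$ with $\|\psi'\|,\|\psi''\|\le CC_h$.

Extend $\psi$ to a $2\pi$-periodic function with bounds of the same form, and expand it as $\psi(r)=\sum_nc_ne^{inr}$ with $c_n\in\mathbb C^J$. Cauchy–Schwarz and Parseval's identity for $\psi''$ give $\sum_n|n|\,\|c_n\|\le CC_h$. Duhamel's formula reads

$$
e^{inr_k(\hat S)}-e^{inr_k(S)}=in\int_0^1e^{iznr_k(\hat S)}\,\Delta_k\,e^{i(1-z)nr_k(S)}\,dz,
$$

so its left side has norm at most $|n|\beta$.

View $\mathbf h(S)$ as a map into $J$ channels, and let operators on its left act on each channel. Summing over $n$ gives

$$
\big\|\hat P_m\big(\mathbf h(\hat S)-\mathbf h(S)\big)P_k\big\|_*\le CC_h\beta\qquad\text{for }|m-k|\le1. \tag{11}
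$$

**Conclusion.** We have the identity

$$
\mathbf h(\hat S)-\mathbf h(S)=\mathbf h(\hat S)Y-Y\mathbf h(S)+\sum_{|m-k|\le1}\hat P_m\big(\mathbf h(\hat S)-\mathbf h(S)\big)P_k .
$$

Since $\|\mathbf h\|\le1$, each of the first two terms has norm at most $\|Y\|_*$. The last sum consists of three diagonals, and by orthogonality each diagonal obeys the bound in (11). Combining this with (10) completes the proof. ∎

## D Proof of Theorem 1: GST stability

Let $S'$ be either $S$ or $\hat S$. The constants lie in the kernel of $S'$, and $\mathbf h(0)=0$. Therefore

$$
|Uy|^2+\sum_j\|h_j(S')y\|^2\le\|y\|^2 .
$$

It follows that the layer map $y\mapsto\big(Uy,(|h_j(S')y|)_j\big)$ is nonexpansive. It also follows that $\sum_{|\gamma|=\ell}\|x_\gamma\|^2\le\|x\|^2$ for each $\ell$.

For $0\le\ell\le L-1$, let $\Phi_\ell$ be the transform that uses $S$ in the first $\ell$ wavelet stages and $\hat S$ in the remaining ones. Then $\Phi_0=\Phi(\hat S,x)$ and $\Phi_{L-1}=\Phi(S,x)$.

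The transforms $\Phi_\ell$ and $\Phi_{\ell+1}$ differ in one stage only. The inputs to that stage are the deterministic signals $x_\gamma$ with $|\gamma|=\ell$. Everything after it is the same nonexpansive map in both transforms. Thus

$$
\|\Phi_\ell-\Phi_{\ell+1}\|^2\le\sum_{|\gamma|=\ell}\ \sum_{j=1}^J\big\|\big(h_j(\hat S)-h_j(S)\big)x_\gamma\big\|^2 .
$$

By Proposition 3, the expectation is at most $C(C_h+\log2J)^2(\delta+\varepsilon)\|x\|^2$. The triangle inequality in mean square, applied to the $L-1$ consecutive differences, completes the proof. ∎

## E Proof of Proposition 4: Lower bound

Multiplying all node weights by a constant only rescales the norm and the eigenvalues, so we compute with the ordinary Euclidean norm. Let $x$ be a unit eigenvector of $\mathbf L$ for its smallest nonzero eigenvalue $\nu$. The test vector equal to $\pm1$ on the two cliques and linear along the path shows that $\nu\le2/(n\ell)$.

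We use the inequality $|x_u-x_v|^2\le R_{\rm eff}(u,v)\,\nu$. Within a clique, where resistances equal $2/n$, it shows that $x$ varies by at most $2/n$. Over the whole graph, $x$ varies by at most $2/\sqrt n$.

Let $y$ equal $\pm(2n)^{-1/2}$ on the two cliques and zero elsewhere. Since $x$ has mean zero and norm one, the two bounds above give $\|x-y\|\le C\sqrt{\ell/n}$, after a change of sign if necessary. Consequently $U|x|\ge3/4$. As $x$ is an eigenvector, the coefficients $(U|h_j(S)x|)_j$ have norm at least $3a/4$.

Suppose that an edge of the path fails. The vector equal to $\pm(2n)^{-1/2}$ on the two sides of that edge lies in the kernel of $\hat S$. It is within $C\sqrt{\ell/n}\le a/4$ of $x$. Hence the coefficients $(U|h_j(\hat S)x|)_j$ have norm at most $a/4$, and the two transforms differ by at least $a/2$. This event has probability $1-(1-p)^\ell\ge\frac12\min\{1,p\ell\}$. ∎

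## F Proof of Corollary 1: Transience

Fix a node $o$ and an increasing exhaustion by finite sets $\mathcal V_n\ni o$. Contract the complement of $\mathcal V_n$ to a single node $\partial$. Every resistance to $\partial$ is at most $R_0$. By the triangle inequality for effective resistance, $R$ is a resistance bound for the contracted graph.

Add a unit edge $e_0$ from $\partial$ to $o$. The unit electrical flow from $o$ to $\partial$, closed up by $e_0$, is a circulation of energy at most $R_0+1$. Let $\Theta$ be the random circulation given by Proposition 1.

Let $c_n$ be the effective conductance from $o$ to $\partial$ through the surviving original edges. Thomson's principle gives $\Theta_{e_0}^2\le c_n\|\Theta\|^2$. Therefore

$$
1=(\mathbb E\,\Theta_{e_0})^2\le\mathbb E\,c_n\cdot\mathbb E\,\|\Theta\|^2\le2(R_0+1)\,\mathbb E\,c_n .
$$

The variables $c_n$ are bounded by the degree of $o$, and they decrease to the conductance from $o$ to infinity in the surviving graph. That limit has positive expectation, so the component of $o$ is transient with positive probability.

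Changing finitely many edges does not affect whether a transient component exists. By Kolmogorov's zero-one law, one exists almost surely. ∎
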